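# LINEAR AND SUBLINEAR CONVERGENCE OF A TRUST-REGION SQP-FILTER ALGORITHM AT NONDEGENERATE MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region SQP-filter algorithm of Fletcher, Gould, Leyffer, Toint, and Wächter [*SIAM J. Optim.*, 13 (2002), pp. 635–659] is considered when its iterates converge to a nondegenerate minimizer of an equality constrained problem. It is shown that convergence need not be linear. The example minimizes a linear function on a parabola, with exact subproblem solutions, a constant Hessian approximation, and a box trust region that is never enlarged. From almost every point of an open set, the error decreases no faster than $\exp(-Ck/\log k)$, and this order is attained along a subsequence. In general, suppose that the Hessian approximations are bounded and uniformly positive definite on the tangent spaces, that restoration is Newton-like, that the switching exponent is at least one, and that the radius is reduced only at rejected steps. The smallest error in $k$ iterations is then $o(1/k)$. This bound cannot be improved, and no rate is guaranteed for the last iterate. Convergence is R-linear if, in addition, the subproblems are solved exactly and the model curvature is at least a fixed fraction $h>1/2$ of that of the Lagrangian. The constant $1/2$ cannot be lowered, but one further penalty-free test makes both additional conditions unnecessary.

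**Key words.** nonlinear optimization, sequential quadratic programming, filter methods, rate of convergence, expanding maps

**AMS subject classifications.** 90C30, 90C55, 65K05, 37E05

## 1. Introduction.

We study how fast a filter method approaches a solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives. Let $\ell(x,y)=f(x)-\langle y,c(x)\rangle$, and let $A(x)$ be the Jacobian of $c$. A minimizer $x_*$ with multiplier $y_*$ is *nondegenerate* if $A(x_*)$ has full row rank and $W=\nabla_{xx}\ell(x_*,y_*)$ is positive definite on its null space.

Filter methods are due to Fletcher and Leyffer [5]. The variant of Fletcher, Gould, Leyffer, Toint, and Wächter [4] has a global theory that asks only for bounded Hessian approximations and a Cauchy decrease. Its authors point out that the Maratos effect may prevent quadratic convergence, and later local analyses have concentrated on this obstacle. Ulbrich [11] places the Lagrangian in the filter, Wächter and Biegler [12] use second-order corrections in a linesearch method, and Shen, Leyffer, and Fletcher [10] and Gould, Loh, and Robinson [6] use nonmonotone filters. These analyses obtain superlinear convergence from asymptotically accurate second derivatives.

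A more modest question seems not to have been asked. *If the Hessian approximations are merely bounded and positive definite, is convergence at least linear?* For SQP methods with a merit function, R-linear convergence without accurate Hessians is well established; see Byrd and Nocedal [3] and Anitescu [1]. Bai and Mei [2] prove it for a first-order SQP iteration with a suitably short fixed stepsize. One might expect a filter to give the same guarantee.

We show that it does not. An iterate that passes very close to the solution can leave a filter entry with a tiny constraint violation. The iterates may then move away, reducing $f$ at the expense of feasibility, and that entry can force them to return in tiny steps. For one instance of the algorithm, with a constant Hessian approximation and a radius that is never increased, this destroys linear convergence from almost every point of an open set (Theorem 4.6). If two Hessian approximations may alternate, it can occur for every deterministic radius rule in the class we consider (Theorem 4.2).

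We also determine what can be guaranteed. For the class of section 2, with convergent iterates, bounded and uniformly positive definite reduced models, and Newton-like restoration, the best error is $o(1/k)$ (Theorem 3.5). The examples match this bound. Theorem 3.6 gives two further conditions, each of which yields R-linear convergence. The first covers the unmodified algorithm with exact subproblem solutions and asymptotically exact Hessians, whether or not the Maratos effect occurs.

## 2. The class of algorithms.

**2.1. Composite steps.** We recall the method of [4] for problem (1.1). Fix a norm $\|\cdot\|$ on $\mathbb R^n$, put $\theta(x)=\|c(x)\|_\infty$, and write $f_k,g_k,A_k,\theta_k$ for the values of $f,\nabla f,A,\theta$ at $x_k$. The model of the objective is

$$m_k(x_k+s)=f_k+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle .$$

A *normal step* $n_k$ solves $c(x_k)+A_kn_k=0$. Iteration $k$ is *compatible* if $n_k$ exists and

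$$\|n_k\|\le\kappa_\Delta\Delta_k\min[1,\kappa_\mu\Delta_k^\mu], \tag{2.1}$$

where $\Delta_k$ is the trust-region radius. The trial step is then $s_k=n_k+t_k$, with $A_kt_k=0$ and $\|s_k\|\le\Delta_k$. Its actual, predicted, and tangential reductions are

$$\mathrm{ared}_k=f_k-f(x_k+s_k),\qquad \mathrm{pred}_k=f_k-m_k(x_k+s_k),$$

$$\mathrm{tred}_k=m_k(x_k+n_k)-m_k(x_k+s_k).$$

With $\chi_k=\max\{-\langle g_k+H_kn_k,t\rangle : A_kt=0,\ \|t\|\le1\}$, the step must satisfy

$$\mathrm{tred}_k\ge\kappa_{\rm tmd}\,\chi_k\min\Big[\frac{\chi_k}{1+\|H_k\|},\Delta_k\Big]. \tag{2.2}$$

We call $s_k$ *exact* if it minimizes the model subject to the linearized constraints and the trust region.

**2.2. The filter.** A point $x$ is *acceptable for* $x_j$ if

$$\theta(x)\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad f(x)\le f_j-\gamma_\theta\theta_j. \tag{2.3}$$

The filter is a list of earlier iterates, and $x$ is acceptable for the filter if it is acceptable for each of them. We keep all entries, since the deletion rule of [4] does not change the set of acceptable points.

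**2.3. The algorithm.** The method may now be stated.

**Algorithm 2.1.**

**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $H_0$, and constants $0<\gamma_0<\gamma_1<1\le\gamma_2$; $\eta,\gamma_\theta,\kappa_\theta,\mu\in(0,1)$; $\kappa_\Delta\in(0,1]$; $\kappa_\mu>0$; $\kappa_{\rm tmd}\in(0,\frac12]$; and $\psi\ge1$. Start with an empty filter and $k=0$.

**Step 1: Termination.** Stop if $\theta_k$ and $\chi_k$ both vanish.

**Step 2: Restoration.** If the iteration is not compatible, add $x_k$ to the filter. Find $x_{k+1}=x_k+r_k$ that is acceptable for the filter and at which (2.1) holds with radius $\Delta_k$, and go to Step 5.

**Step 3: Trial step.** Compute $s_k$ and evaluate the switching condition

$$\mathrm{pred}_k\ge\kappa_\theta\theta_k^\psi. \tag{2.4}$$

The iteration is *unsuccessful* if $x_k+s_k$ is unacceptable for the filter or for $x_k$, or if (2.4) holds and $\mathrm{ared}_k<\eta\,\mathrm{pred}_k$. In that case keep $x_k$, $n_k$, and $H_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$, increase $k$, and return to Step 2.

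**Step 4: Successful iteration.** Set $x_{k+1}=x_k+s_k$. Add $x_k$ to the filter if (2.4) fails.

**Step 5: Updates.** Choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$ and $H_{k+1}$, increase $k$, and return to Step 1.

This is the algorithm of [4] with some of its freedom removed. The radius decreases exactly at unsuccessful iterations, and $\psi\ge1$, which includes the values $\psi=1$ and $\psi=2$ mentioned there. As in [4], the normal step used to verify (2.1) in Step 2 is reused, so the iteration after a restoration is compatible.

We also consider a *safeguarded variant*. It declares an iteration unsuccessful in one more case, namely when

$$\ell(x_k+s_k,y_k)\le\ell(x_k,y_k)-\eta\,\mathrm{tred}_k+\theta_k\sqrt{\chi_k+\theta_k} \tag{2.5}$$

fails, where $y_k$ is the least-squares multiplier at $x_k$. The test needs no penalty parameter and no further function values. Lagrangian values are used in a filter method by Ulbrich [11] in order to accept more steps; here they serve to reject some.

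## 3. Upper bounds on the error.

This section applies both to Algorithm 2.1 and to its safeguarded variant. We make the following assumptions, in which $\kappa$ and $\delta_n$ are positive constants.

**AS1.** The algorithm does not terminate, and $x_k$ converges to a nondegenerate minimizer $x_*$.

**AS2.** $\|H_k\|\le\kappa$, and $\langle t,H_kt\rangle\ge\|t\|^2/\kappa$ whenever $A_kt=0$.

**AS3.** If $\theta_k\le\delta_n$, then $n_k$ exists and $\|n_k\|\le\kappa\theta_k$.

**AS4.** Restoration iterations satisfy $\|r_k\|\le\kappa\theta_k$ and $\theta_{k+1}\le\kappa\theta_k^2$.

AS3 is condition (2.10) of [4]. It implies that feasible iterates never enter the filter. AS4 holds near $x_*$ if restoration consists of one or more minimum-norm Newton steps for $c(x)=0$.

Let $\mathcal M$ be the set of successful and restoration iterations, and let $\mathcal Z\subseteq\mathcal M$ be the set of those at which $x_k$ enters the filter. A *block* consists of an iteration of $\mathcal M$ and the unsuccessful iterations immediately before it. The quantities $x_k,n_k,H_k,\chi_k$ are constant on a block. The set $\mathcal M$ is infinite, since otherwise some iterate would equal $x_*$ and the algorithm would stop. We define

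$$\omega_k=\|x_k-x_*\|+\sqrt{\theta_k},\qquad \epsilon_k=\min_{j\le k}\omega_j>0,\qquad p_k=\chi_k\min[\chi_k,\Delta_k].$$

We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, where $C$ may depend on the run but not on $k$. We write $a_k\asymp b_k$ if this holds in both directions. We begin with some routine estimates.

**Lemma 3.1.** *Suppose that AS1–AS4 hold. Then*

$$\|x_k-x_*\|\asymp\chi_k+\theta_k,\qquad \omega_k\asymp\chi_k+\sqrt{\theta_k},\qquad \theta_k\lesssim\Delta_k. \tag{3.1}$$

*At compatible iterations,*

$$\|t_k\|\lesssim\min[\chi_k,\Delta_k],\qquad \mathrm{tred}_k\asymp p_k,\qquad |\mathrm{pred}_k-\mathrm{tred}_k|\lesssim\theta_k, \tag{3.2}$$

$$\theta(x_k+s_k)+|\mathrm{ared}_k-\mathrm{pred}_k|\lesssim\|s_k\|^2\lesssim\min[\Delta_k^2,\ p_k+\theta_k^2], \tag{3.3}$$

*and, for $y=y_*$ or $y=y_k$,*

$$\ell(x_k+s_k,y)-\ell(x_k,y)=-\mathrm{tred}_k+\tfrac12\langle t_k,(W-H_k)t_k\rangle+o(\|t_k\|^2)+O(\theta_k(\chi_k+\theta_k)). \tag{3.4}$$

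*For $k\in\mathcal M$,*

$$\sqrt{\theta_{k+1}}\lesssim\Delta_k,\qquad \omega_{k+1}\lesssim\min[\omega_k,\ \chi_k+\Delta_k]. \tag{3.5}$$

*Proof.* The map $(x,y)\mapsto(\nabla_x\ell,c)$ has a nonsingular Jacobian at $(x_*,y_*)$, and $\|y_k-y_*\|\lesssim\|x_k-x_*\|$. Hence $\|x_k-x_*\|\asymp\|\nabla_x\ell(x_k,y_k)\|+\theta_k$. The vector $\nabla_x\ell(x_k,y_k)$ is the orthogonal projection of $g_k$ on the null space of $A_k$, and $\|H_kn_k\|\lesssim\theta_k$. This gives the first two parts of (3.1).

At a compatible iteration, $0\le\mathrm{tred}_k\le\chi_k\|t_k\|-\|t_k\|^2/(2\kappa)$ and $\|t_k\|\le2\Delta_k$. With (2.2) and AS3 this yields (3.2), and Taylor's theorem then yields (3.3). For (3.4), expand $\ell(\cdot,y)$ to second order and use $\|\nabla_x\ell(x_k,y)\|\lesssim\chi_k+\theta_k$ together with

$$\langle\nabla_x\ell(x_k,y),t_k\rangle=\langle g_k,t_k\rangle=-\mathrm{tred}_k-\langle H_kn_k,t_k\rangle-\tfrac12\langle t_k,H_kt_k\rangle .$$

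If iteration $k$ is compatible, then $\theta_k\lesssim\|n_k\|\le\Delta_k$. Otherwise iteration $k-1$ is compatible, and either $\theta_k=\theta_{k-1}$ or $\theta_k\lesssim\|s_{k-1}\|^2$. In both cases $\theta_k\lesssim\Delta_{k-1}\le\Delta_k/\gamma_0$, which completes (3.1).

Finally, (3.3) and AS4 give $\|x_{k+1}-x_k\|+\sqrt{\theta_{k+1}}\lesssim\min[\Delta_k,\omega_k]$ for $k\in\mathcal M$. This and (3.1) imply (3.5). □

We next show that an iterate enters the filter only if its constraint violation is at least of the order of its squared error. The argument is a quantitative form of Lemmas 3.5–3.9 of [4].

**Lemma 3.2.** *Suppose that AS1–AS4 hold. There is a constant $K$ such that, if $k$ is large and $\chi_k\ge K\sqrt{\theta_k}$, then $k\notin\mathcal Z$. If such an iteration is unsuccessful, then $\Delta_k\gtrsim\epsilon_k$. Moreover,*

$$\theta_j\asymp\omega_j^2\quad\text{uniformly for all } j\in\mathcal Z. \tag{3.6}$$

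*Proof.* By (3.3) and (3.5), we may choose $c_1>0$ so that, for large $k$, $\theta(x_k+s_k)\le(\Delta_k/c_1)^2$ at compatible iterations and $\Delta_k\ge c_1\sqrt{\theta_k}$ at the first iteration of each block. Choose $c_2>0$ with $\mathrm{tred}_k\ge2c_2p_k$.

If $\Delta_k\le c_3\chi_k$ with $c_3\le1$, then $\Delta_k^2\le c_3p_k$. By (3.3) and (3.4), we may therefore fix $c_3$ so that, for large compatible $k$,

$$\Delta_k\le c_3\chi_k\quad\Longrightarrow\quad |\mathrm{ared}_k-\mathrm{pred}_k|\le(1-\eta)c_2p_k\ \text{ and (2.5) holds.} \tag{3.7}$$

Let $K\ge c_1/c_3$, and consider a large $k$ with $\chi_k\ge K\sqrt{\theta_k}$ and

$$\Delta_k\ge\gamma_0c_1\sqrt{\theta_k}. \tag{3.8}$$

The iteration is compatible, because of AS3 and $\mu<1$. Also $p_k\ge K\gamma_0c_1\theta_k$. If $K$ is large enough, (3.2) gives

$$\mathrm{pred}_k\ge c_2p_k\ge\theta_k/\eta .$$

Thus (2.4) holds and $k\notin\mathcal Z$.

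If also $\Delta_k\le c_3\chi_k$, then (3.7) gives $\mathrm{ared}_k\ge\eta\,\mathrm{pred}_k\ge\theta_k$, so only a filter entry can reject the step. If $\Delta_k\le c_1\sqrt{\theta_k}$, then $\Delta_k\le c_3\chi_k$ and, in addition, $\theta(x_k+s_k)\le\theta_k$. The trial point is then no worse than $x_k$ in both $f$ and $\theta$. Since $x_k$ is acceptable for the filter, the iteration is successful.

It follows that (3.8), which holds at the start of the block, holds throughout it. This proves the first claim. Relation (3.6) follows from (3.1) for large $j$, and from $\theta_j>0$ for the finitely many others.

An unsuccessful iteration of the kind considered has either $\Delta_k>c_3\chi_k\gtrsim\omega_k$, or $(\Delta_k/c_1)^2>(1-\gamma_\theta)\theta_j$ for an earlier $j\in\mathcal Z$. Both imply $\Delta_k\gtrsim\epsilon_k$. □

We can now bound the radius from below. The bound involves the smallest error seen so far, which may be much less than the current error.

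**Lemma 3.3.** *Suppose that AS1–AS4 hold. Then*

$$\Delta_k\gtrsim\epsilon_{k+1}\quad\text{and}\quad p_k+\theta_k\gtrsim\omega_k\epsilon_{k+1}\qquad(k\in\mathcal M), \tag{3.9}$$

*and*

$$k\lesssim|\mathcal M\cap[0,k)|+|\log\epsilon_k|. \tag{3.10}$$

*Proof.* Consider a late block ending at $k\in\mathcal M$. If it has no unsuccessful iteration, then $\Delta_k\ge\Delta_{k-1}$, and the bound on $\Delta_k$ is inherited from the previous block with the same constant. So assume that iteration $k-1$ is unsuccessful. If $\chi_k\ge K\sqrt{\theta_k}$, Lemma 3.2 gives $\Delta_k\ge\gamma_0\Delta_{k-1}\gtrsim\epsilon_k$.

Suppose instead that $\chi_k<K\sqrt{\theta_k}$. Then $\theta_k\gtrsim\epsilon_k^2$, so the first radius of the block is $\gtrsim\epsilon_k$. Let $\zeta=\min[\chi_k,\epsilon_k]$, and consider an unsuccessful iteration $i$ of the block with $\Delta_i\le c_4\zeta$, where $c_4$ is a small constant.

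By (3.3) and (3.6), its trial point satisfies the first inequality of (2.3) for $x_k$ and for all filter entries. By (3.7), it passes (2.5). Hence (2.4) holds and $\mathrm{ared}_i<\eta\,\mathrm{pred}_i$, which gives $0\le\mathrm{pred}_i\lesssim\Delta_i^2$. As $\mathrm{tred}_i\asymp\chi_k\Delta_i$, we obtain, for small enough $c_4$,

$$m_k(x_k+n_k)-f_k=\mathrm{tred}_i-\mathrm{pred}_i\asymp\chi_k\Delta_i .$$

The left-hand side does not depend on $i$, so all such iterations have comparable radii. The first of them has radius $\gtrsim\zeta$, because it either opens the block or follows a radius larger than $c_4\zeta$. Whether or not such iterations exist, we conclude that $\Delta_k\ge\gamma_0\Delta_{k-1}\gtrsim\zeta$.

If $\zeta=\epsilon_k$, this is the required bound. If $\zeta=\chi_k$, then (3.5) gives $\Delta_k\gtrsim\omega_{k+1}$. This proves the first part of (3.9). The second follows because $\chi_k\asymp\omega_k$ when $\chi_k\ge\sqrt{\theta_k}$, and $\theta_k\asymp\omega_k^2$ otherwise.

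Next, $\Delta_k\gtrsim\epsilon_k^2$ for all large $k$. At the start of a block this follows from (3.9). Elsewhere it follows from Lemma 3.2 if $\chi_k\ge K\sqrt{\theta_k}$, and from $\Delta_k\gtrsim\theta_k$ if not. Since $\Delta_k\le\Delta_0\gamma_2^N\gamma_1^{k-N}$ with $N=|\mathcal M\cap[0,k)|$, we obtain (3.10). □

The filter entries are counted by applying the packing argument of [4, Lemma 3.3] at each scale.

**Lemma 3.4.** *Suppose that AS1–AS4 hold. Then $\sum_{j\in\mathcal Z}\omega_j<\infty$ and $|\mathcal Z\cap[0,k)|\lesssim|\log\epsilon_k|$.*

*Proof.* Since $f=\ell(\cdot,y_*)+\langle y_*,c\rangle$, we have

$$|f_k-f(x_*)|\lesssim\omega_k^2. \tag{3.11}$$

By (3.6), the pairs $(\theta_j,f_j)$ with $j\in\mathcal Z$ and $2^{-i}<\theta_j\le2^{1-i}$ lie in a square of side $O(2^{-i})$. By (2.3), any two of them differ by at least $\gamma_\theta2^{-i}$ in one coordinate. Their number is therefore bounded independently of $i$. Both claims now follow from (3.6). □

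These lemmas give a rate that requires no accuracy of $H_k$.

**Theorem 3.5.** *Suppose that Algorithm 2.1 is applied to (1.1) and that AS1–AS4 hold. Then*

$$\min_{j\le k}\|x_j-x_*\|=o(1/k).$$

*Proof.* Let $\Phi_k=f_k-f(x_*)+\sigma\theta_k$, with $\sigma>0$ small, and consider a large $k\in\mathcal M\setminus\mathcal Z$. Then $\mathrm{ared}_k\ge\eta\,\mathrm{pred}_k\ge0$, so (3.2) gives $p_k\lesssim\mathrm{ared}_k+\theta_k$.

The new point is acceptable for $x_k$. If $\mathrm{ared}_k\ge\gamma_\theta\theta_k$, then $\theta_{k+1}\lesssim p_k+\theta_k\lesssim\mathrm{ared}_k$, and we fix $\sigma$ so that $\Phi_k-\Phi_{k+1}\ge\frac12\mathrm{ared}_k$. Otherwise $\Phi_k-\Phi_{k+1}\ge\mathrm{ared}_k+\sigma\gamma_\theta\theta_k$. In both cases (3.9) gives

$$\Phi_k-\Phi_{k+1}\gtrsim p_k+\theta_k\gtrsim\omega_k\epsilon_{k+1}.$$

Put $R_k=\operatorname{sign}(\Phi_k)\sqrt{|\Phi_k|}$. By (3.5) and (3.11), $|R_k|+|R_{k+1}|\lesssim\omega_k$. Thus $R_k-R_{k+1}\gtrsim\epsilon_{k+1}$ for $k\in\mathcal M\setminus\mathcal Z$. For $k\in\mathcal Z$ the change in $R_k$ is $O(\omega_k)$, and otherwise it is zero. Summing from a large index $k_1$, we find

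$$\epsilon_k\,|(\mathcal M\setminus\mathcal Z)\cap[k_1,k)|\le C\Big(\omega_{k_1}+\omega_k+\sum_{j\in\mathcal Z,\,j\ge k_1}\omega_j\Big),$$

with $C$ independent of $k_1$ and $k$. Since $\epsilon_k(k_1+|\log\epsilon_k|)\to0$, Lemma 3.4 and (3.10) give

$$\limsup_{k\to\infty}k\epsilon_k\le C'\Big(\omega_{k_1}+\sum_{j\in\mathcal Z,\,j\ge k_1}\omega_j\Big).$$

The right-hand side tends to zero as $k_1\to\infty$. □

The same lemmas give a linear rate once the current error is kept comparable with the best one.

**Theorem 3.6.** *Suppose that AS1–AS4 hold, and that either*

(i) *there is an $h>\frac12$ such that, at all large compatible iterations,*

$$\langle t_k,H_kt_k\rangle\ge h\langle t_k,Wt_k\rangle\quad\text{and}\quad\langle g_k+H_ks_k,t_k\rangle\le0, \tag{3.12}$$

*or*

(ii) *the safeguarded variant is used.*

*Then $x_k$ converges to $x_*$ R-linearly.*

*Proof.* We first show that there is a $c_5>0$ such that, at successful iterations,

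$$\ell(x_{k+1},y_*)-\ell(x_k,y_*)\le-c_5p_k+o(p_k+\theta_k). \tag{3.13}$$

In case (i), let $G_k=-\langle g_k+H_kn_k,t_k\rangle$. Then $G_k\ge\mathrm{tred}_k$, and (3.12) gives $G_k\ge h\langle t_k,Wt_k\rangle$. The first two terms on the right of (3.4) sum to

$$-G_k+\tfrac12\langle t_k,Wt_k\rangle\le-\Big(1-\frac1{2h}\Big)G_k,$$

and (3.13) follows. In case (ii) it follows from (2.5), since replacing $y_k$ by $y_*$ changes the difference of Lagrangian values by $o(\theta_k+\theta_{k+1})$.

Let $\Psi_k=\ell(x_k,y_*)-f(x_*)+\sigma\theta_k$. By nondegeneracy, $\ell(\cdot,y_*)+C\theta^2$ grows quadratically at $x_*$ for some $C$. Hence $\Psi_k\asymp\omega_k^2$ for every fixed $\sigma>0$.

For small $\sigma$, (3.3) and (3.13) give $\Psi_k-\Psi_{k+1}\gtrsim p_k+\theta_k$ at successful iterations. At restoration iterations, AS4 and (3.6) give $\Psi_k-\Psi_{k+1}=(\sigma+o(1))\theta_k\gtrsim\omega_k^2$. Thus $\Psi_k$ is eventually nonincreasing, and $\epsilon_k\asymp\omega_k$.

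By (3.9), $\Psi_k-\Psi_{k+1}\gtrsim\Psi_{k+1}$ for $k\in\mathcal M$. Therefore $|\mathcal M\cap[0,k)|\lesssim|\log\omega_k|$, and (3.10) yields $k\lesssim|\log\omega_k|$. □

Exact steps satisfy the second part of (3.12), because the segment from $n_k$ to $s_k$ is feasible for the subproblem. The first part holds if $H_k\to W$. In that case (3.4) also shows that (2.5) is eventually always satisfied, so the safeguard does not interfere with Newton's method.

## 4. Sublinear convergence.

**4.1. A problem in two variables.** From now on we use Algorithm 2.1 without the safeguard. Let $x=(u,v)$ and $\lambda\ge1$, and consider

$$\text{minimize } \lambda v\quad\text{subject to } c(x)=v-u^2=0. \tag{4.1}$$

The solution $x_*=0$ is nondegenerate, with $W=\operatorname{diag}(2\lambda,0)$. We use the $\ell_\infty$ norm, exact steps, and

$$H_k=h_kW\quad(h_k>0),\qquad n_k=r_k=(0,-c(x_k)).$$

Thus $H_k$ is the Hessian of the Lagrangian with a multiplier that is wrong by the factor $h_k$.

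Write $w_k=|u_k|$. In all runs below, $w_k\le\frac14$, and either $c(x_k)\le0$ or $\theta_k\le\Delta_k/2$. At a compatible iteration, the exact step then moves $u_k$ toward the origin, and possibly past it, by the *length*

$$d_k=\min[w_k/h_k,\ \Delta_k].$$

Indeed, this is the minimizer when the bound on the second component of the step is ignored, and that component, $-c(x_k)-2w_kd_k$, lies within the bound. The trial point has

$$w^+=|w_k-d_k|,\qquad\theta^+=-c^+=d_k^2,\qquad v^+=w_k^2-2w_kd_k, \tag{4.2}$$

and

$$\mathrm{ared}_k=\lambda\,(c(x_k)+2w_kd_k),\qquad\mathrm{pred}_k=\mathrm{ared}_k-\lambda h_kd_k^2. \tag{4.3}$$

Condition (2.2) holds because $\chi_k=2\lambda w_k$ and $\mathrm{tred}_k\ge\lambda w_kd_k$. Since $\mathrm{ared}_k\ge\mathrm{pred}_k$, steps are rejected only through (2.3). AS2–AS4 hold if $h_k$ takes finitely many values. As $\mu<1$, we may fix $\bar\delta\in(0,\frac14]$ such that

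$$\sqrt{\theta_k}\le\min[\bar\delta,\ \Delta_k/\gamma_0]\quad\Longrightarrow\quad\text{iteration } k \text{ is compatible}. \tag{4.4}$$

We also fix $h\in[\frac25,\frac12)$ and put $a=(1-h)/h\in(1,\frac32]$. A step is *full* if $h_k=h$ and $d_k=w_k/h>0$. Full steps lead away from the solution, and the entries they create do not stop them.

**Lemma 4.1.** *Suppose that $\gamma_\theta\le\lambda(\frac12-h)$. A full step multiplies $w$ by $a$ and produces a point with $f<0$. In a sequence of consecutive full steps, each trial point is acceptable for all points produced earlier in the sequence. Each of those points enters the filter when it is left by a full step.*

*Proof.* The first claim follows from (4.2). If $x_k$ was produced by a full step, then $w_k=(1-h)\sqrt{\theta_k}$. For a further full step, (4.3) gives

$$\mathrm{ared}_k=\lambda\theta_k\frac{(2-h)(1-2h)}h\ge\gamma_\theta\theta_k,\qquad \mathrm{pred}_k=\lambda\theta_k\Big(\frac{(1-h)^2}h-1\Big)<0 .$$

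Hence $f$ decreases by the required margin at each such step, and (2.4) fails. □

Given any positive sequence $b_k\to0$, we are interested in runs for which

$$\min_{j\le k}\|x_j-x_*\|\ge\frac{b_k}k\quad\text{and}\quad\|x_k-x_*\|\ge b_k\qquad\text{for infinitely many } k. \tag{4.5}$$

**Theorem 4.2.** *Let the constants of Algorithm 2.1 and a deterministic rule for choosing its radii be given. Let $h\in[\frac25,\frac12)$, $\lambda=1/(\frac12-h)$, and $\bar h=1+4/\gamma_0$, and let $x_0$ be feasible for (4.1) with $0<w_0\le\bar\delta$. For every positive sequence $b_k\to0$, one can choose $h_k\in\{h,\bar h\}$ so that AS1–AS4 and (4.5) hold.*

*Proof.* We first examine what happens if $\bar h$ is used forever from the start of some block. A successful iteration eventually occurs. Indeed, all sufficiently short steps are acceptable by (4.2), and after a restoration the iterate is feasible, so iterations at that point are compatible.

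After a successful step of length $d$, we have $\theta_k=d^2$, $w_k\ge4d/\gamma_0$, $w_k/\bar h\ge d/2$, and $\Delta_k\ge d$. As long as $\Delta_k\ge\gamma_0d$, the iteration is compatible and $d_k\ge\gamma_0d/2$. Hence

$$\mathrm{ared}_k\ge\mathrm{pred}_k\ge\lambda(w_kd_k-\theta_k)\ge\theta_k .$$

If also $d_k\le d$, the trial point is no worse than $x_k$ in both $f$ and $\theta$, and it is accepted. Thus $\Delta_k\ge\gamma_0d$ throughout the block, and nothing is added to the filter.

The filter is therefore fixed after the first successful step. Only steps longer than some fixed positive number can be rejected, so the radius is bounded away from zero, and $w_k$ decreases to zero without reaching it. Choose $L\in(0,\bar\delta]$ below all these radii and such that $L^2\le(1-\gamma_\theta)\theta_j$ for all entries of this filter.

Now interrupt this run at the start of a late block, where $w_k=\xi$ is much smaller than $L$ and smaller than all earlier values of $w$. Use $h$ for as long as $w_k/h\le L$. The resulting steps are full, compatible, and acceptable for the old entries. The first has $\mathrm{pred}_k=\lambda(\xi^2/h-\theta_k)\ge\theta_k$ and is accepted. The others are accepted by Lemma 4.1. They end with $hL<w_k<L$, and they leave a filter entry with $f_j<0$ and $\theta_j=(\xi/h)^2$.

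Then return to $\bar h$. Every trial point now has $v^+>0$, so this entry rejects all steps longer than $\xi/h$. Hence $w_k\ge hL/2$ during the next $\lfloor h^2L/(2\xi)\rfloor$ iterations. At the end of them,

$$k\min_{j\le k}\|x_j\|\ge h^2L/2\quad\text{and}\quad\|x_k\|\ge hL/2 .$$

Since $L$ was fixed before $\xi$, we may take $\xi$ so small that $b_k\le h^2L/2$ at this index.

We repeat the construction indefinitely, at least halving $L$ each time. Then $x_k\to0$ and (4.5) holds. □

Thus $o(1/k)$ in Theorem 3.5 cannot be replaced by any specific faster rate, and the last iterate may converge arbitrarily slowly. These runs satisfy (3.12) with any prescribed $h\in[\frac25,\frac12)$, so the constant $\frac12$ in Theorem 3.6 cannot be lowered.

**4.2. A constant Hessian approximation.** The matrices in Theorem 4.2 were chosen by an adversary. We now show that none is needed. Assume that

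$$\lambda=1,\qquad h_k\equiv h\in[\tfrac25,\tfrac12),\qquad\max[\gamma_0,\gamma_\theta]\le\tfrac12-h,\qquad\Delta_0<\bar\delta, \tag{4.6}$$

and that

$$\Delta_{k+1}=\gamma_0\Delta_k\ \text{ at unsuccessful iterations},\qquad\Delta_{k+1}=\Delta_k\ \text{ otherwise}. \tag{4.7}$$

For $h=\frac25$, this admits all the constants suggested in [4], including $\gamma_0=0.1$ and $\gamma_\theta=10^{-4}$. We take $x_0$ in the open set

$$\mathcal U=\{(u,v):\ \Delta_0<|u|<\tfrac14,\ \ |v-u^2|<\tfrac12\Delta_0^2\}.$$

Put $q=\sqrt{1-\gamma_\theta}>0.94$. For $z>0$, let $j(z)\ge0$ and $l(z)\ge1$ be the least integers with

$$a^{j(z)}z>hq,\qquad\gamma_0^{l(z)}\le qz/h .$$

Identify the circle $\mathbb T=\mathbb R/\mathbb Z$ with $[-\frac12(1-\gamma_\theta),\frac12(1+\gamma_\theta))$, and define

$$X(z)=a^{j(z)}\gamma_0^{-l(z)}z,\qquad T(\xi)=X(|\xi|)\bmod1\quad(\xi\ne0).$$

Uniformly for $0<z<\frac12(1+\gamma_\theta)$, we have

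$$X(z)>3,\qquad X(z)\asymp\gamma_0^{-l(z)}\asymp1/z,\qquad j(z)+l(z)\lesssim\log(1/z). \tag{4.8}$$

Starting from $D_0=\Delta_0$ and $X_0=w_0/\Delta_0$, set

$$\xi_i=X_i\bmod1,\qquad z_i=|\xi_i|,\qquad X_{i+1}=X(z_i),\qquad D_{i+1}=\gamma_0^{l(z_i)}D_i .$$

Then $\xi_{i+1}=T(\xi_i)$. The next lemma shows that this recursion describes the algorithm exactly.

**Lemma 4.3.** *Suppose that (4.6) and (4.7) hold and that $x_0\in\mathcal U$. The iterations $k\ge1$ divide into consecutive cycles $i=0,1,\dots$. If $z_i=0$, the algorithm terminates at $x_*$ in cycle $i$. Otherwise cycle $i$ has between $X_i-1$ and $X_i+j(z_i)+l(z_i)+2$ iterations, its radii lie in $[D_{i+1},D_i]$, and its iterates satisfy*

$$\theta_k\le D_i^2,\qquad\|x_k\|\ge z_iD_i,\qquad\text{and, if } i\ge1,\quad\|x_k\|\le D_{i-1}.$$

*Proof.* We show by induction that cycle $i$ can be started in the following state. The radius is $D_i$, a step of length $D_i$ has just been accepted from a point with $w=X_iD_i$, and every filter entry satisfies $D_i^2\le(1-\gamma_\theta)\theta_j$.

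For $i=0$, (4.3) gives $\mathrm{pred}_0\ge\Delta_0^2\ge\theta_0$. The first step is therefore accepted and the filter remains empty, as required.

Since the radius never increases, entries present at the start of a cycle accept all later trial points, and we may ignore them. We measure $w$, $d$, and $\Delta$ in units of $D_i$, and $v$ and $\theta$ in units of $D_i^2$. Iterations with radius $1$ are compatible by (4.4). Write $z=z_i$. The cycle has three phases.

*Approach.* While $w\ge\frac12(1+\gamma_\theta)$, the step has length $1$, keeps $\theta=1$, and reduces $f$ by $2w-1\ge\gamma_\theta$. It is accepted, whichever earlier points of this phase have entered the filter. The phase ends with $w=z$ and $(\theta,f)=(1,z^2-1)$. The number of steps of length $1$, including the one that started the cycle, differs from $X_i$ by less than $1$. If $z=0$, the next step reaches $x_*$.

*Escape.* If $z>hq$, the next step has $d>q$ and $\mathrm{ared}=2zd-1<\gamma_\theta$, so it is rejected.

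If $0<z\le hq$, the next $j(z)$ steps are full and have length at most $q$. They are acceptable for all points with $\theta=1$, and are therefore accepted by Lemma 4.1. The first has $\mathrm{pred}=z^2/h-1<0$, so the pair $(1,z^2-1)$ enters the filter. These steps end with $w=a^{j(z)}z\in(hq,(1-h)q]$. The following trial point has $q<d\le1$ and

$$v^+\ge(1-w)^2-1\ge h^2-1\ge z^2-1 .$$

It is rejected by the entry $(1,z^2-1)$.

*Contraction.* The radius now takes the values $\gamma_0,\gamma_0^2,\dots$. Since $\gamma_0\le0.1<w/2$, each step has length equal to the radius and has $v^+>0$.

If $z>hq$, the first such step is accepted, and $l(z)=1$. Otherwise the points produced by the escape all have $f<0$, each is in the filter or is the current point, and their smallest violation is $(z/h)^2$. A step is then acceptable exactly when $d\le qz/h$. The accepted length is thus $\gamma_0^{l(z)}$ in both cases.

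At most one restoration can occur in this phase. It adds the current point to the filter and leaves $w$ and the radius unchanged. Every trial point is acceptable for the resulting feasible iterate, because $v^+<w^2$. Restoration therefore changes neither the trial points nor the decisions on them.

The accepted step produces the starting state of cycle $i+1$. The stated bounds follow from the description of the three phases. □

The recursion resembles the subtractive form of Euclid's algorithm. The radius is repeatedly subtracted from $w$, and the remainder sets the size of the next radius. A small remainder $z$ gains only a factor of order $z$ in accuracy, but costs about $1/z$ iterations.

To find how often this happens, we use the bounded-variation method of Lasota and Yorke [8]; see Rychlik [9] for maps with countably many branches. In our case the estimates can be made directly. A *branch* of $T$ is a maximal interval on which the sign of $\xi$, $j(|\xi|)$, and $l(|\xi|)$ are constant. We write $\operatorname{var}$ for total variation on $\mathbb T$.

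**Lemma 4.4.** *Suppose that (4.6) holds.*

(i) *Every open interval of $\mathbb T$ contains an open subinterval $J$ such that, for some $N$, each of $J,\dots,T^{N-1}J$ lies in a branch, and $T^N$ maps $J$ affinely, before reduction modulo $1$, onto an interval of length greater than $1$.*

(ii) *$T$ preserves an ergodic probability measure $\pi$ whose density is bounded above and bounded away from zero. For $F$ of bounded variation and integrable $G$,*

$$|\operatorname{Cov}_\pi(F,G\circ T^N)|\le C\,(3/4)^N\operatorname{var}(F)\,\|G\|_{L^1}. \tag{4.9}$$

*Proof.* (i) Take an open interval $I$ on which the sign of $\xi$ is constant. On any two adjacent level sets of $j$, the value $|\xi|$ varies by a factor less than $10$. Hence $l$ has at most one jump there.

Suppose that $I$ contains two jumps of $j$, and therefore a whole level set with $j\ge1$. On this set, $a^j|\xi|$ covers an interval of length $(1-2h)q\ge2\gamma_0q$. If $l$ is constant there, the image has length at least $2q>1$. Otherwise let $\tau$ be the fraction on which $l$ takes its larger value. The two pieces have images of lengths at least $20q\tau$ and $2q(1-\tau)$, and one of these exceeds $1$.

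If $I$ contains at most one jump of $j$, it meets at most three branches. One piece then has an image of length at least $10|I|/3$. Either this length exceeds $1$, or the image is an arc that splits into at most three intervals of constant sign. One of them has length at least $10|I|/9$, and we repeat the argument with it. Since the lengths grow geometrically, the process ends.

(ii) On a branch $B$, let $g_B=a^{-j}\gamma_0^l\le0.1$ be the reciprocal of the absolute slope. For each sign, order the branches by decreasing $|\xi|$. Every branch is the first with its value of $j$, or the first with its value of $l\ge2$. Hence

$$\sum_Bg_B\le2\Big(\gamma_0\frac{1-h}{1-2h}+\frac{\gamma_0^2}{1-\gamma_0}\Big)\le2\Big(0.3+\frac1{90}\Big)<0.63 .$$

Let $P$ be the transfer operator, $P\phi(\xi')=\sum_{T\xi=\xi'}\phi(\xi)/|T'(\xi)|$. It preserves integrals and nonnegativity. The contribution of a branch $B$ has variation at most $g_B(\operatorname{var}_B\phi+2\|\phi\|_\infty)$. Therefore

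$$\operatorname{var}P\phi\le0.1\operatorname{var}\phi+1.26\,\|\phi\|_\infty .$$

If $\int\phi=0$, then $\|\phi\|_\infty\le\frac12\operatorname{var}\phi$ on the circle, and so $\operatorname{var}P\phi\le\frac34\operatorname{var}\phi$.

Applying this to $P1-1$ shows that $P^N1$ converges, uniformly and in variation, to an invariant density $\phi_*$. Let $d\pi=\phi_*\,d\xi$. Applying the same contraction to $(F-\int F\,d\pi)\phi_*$ gives (4.9), which implies ergodicity.

Finally, $\phi_*$ has bounded variation and integral $1$, so it exceeds a positive constant on some interval. By (i) and the identity $\phi_*=P^N\phi_*$, it is bounded away from zero on $\mathbb T$. □

The cost of the first $N$ cycles is governed by $S_N=\sum_{i<N}1/z_i$. Its order $N\log N$ is the one found by Khinchin [7] for sums of partial quotients of continued fractions, and we use the customary truncation argument.

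**Lemma 4.5.** *Suppose that (4.6) holds. For almost every $\xi_0$, no $z_i$ vanishes, $\log(1/D_N)=O(N)$, and*

$$0<\liminf_{N\to\infty}\frac{S_N}{N\log N}<\infty .$$

*Proof.* Only countably many points are eventually mapped to $0$. The function $l(|\xi|)$ is integrable by (4.8), so the ergodic theorem gives $\log(1/D_N)=O(N)$.

For $M\ge2$, let $F_M(\xi)=\min[1/|\xi|,M]$. Then $\int F_M\,d\pi\asymp\log M$ and $\operatorname{var}F_M\lesssim M$. By (4.9), the sum $\sum_{i<N}F_M(\xi_i)$ has mean $\asymp N\log M$ and variance $O(NM\log M)$.

Take $M=\sqrt N$. Chebyshev's inequality gives $\pi(S_N<c_6N\log N)=O(N^{-1/2})$ for some $c_6>0$. The Borel–Cantelli lemma along powers of $2$, together with the monotonicity of $S_N$, shows that the lower limit is positive almost everywhere.

Now take $M=N^2$. The truncated sum equals $S_N$ outside a set of measure $O(1/N)$. Markov's inequality then gives $\pi(S_N>\Lambda N\log N)\le C/\Lambda+C/N$ for every $\Lambda>0$. By Fatou's lemma, the lower limit exceeds $\Lambda$ on a set of measure at most $C/\Lambda$. It is therefore finite almost everywhere. □

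We can now state our main result. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 4.6.** *Suppose that Algorithm 2.1 is applied to (4.1) as in section 4.1, with (4.6) and (4.7). For every $x_0\in\mathcal U$, the iterates reach or converge to $x_*$. Moreover:*

(i) *For almost every $x_0\in\mathcal U$, the algorithm does not terminate, restoration occurs finitely often, and*

$$0<\limsup_{k\to\infty}\ \frac{\log k}{k}\,\log\frac1{\|x_k-x_*\|}<\infty . \tag{4.10}$$

*In particular, $\|x_k-x_*\|^{1/k}\to1$, and convergence is not R-linear.*

(ii) *For every positive sequence $b_k\to0$, there is a residual set of $x_0\in\mathcal U$ for which (4.5) holds and restoration occurs infinitely often.*

*Proof.* Convergence follows from Lemma 4.3 and $D_N\le\gamma_0^N\Delta_0$.

(i) The conclusions of Lemma 4.5 hold for almost every $x_0\in\mathcal U$. Let iteration $k$ belong to cycle $N$. Lemma 4.3 and (4.8) give $k\gtrsim S_{N-1}\gtrsim N\log N$, and hence $N\lesssim k/\log k$. Also $\|x_k\|\ge z_ND_N\gtrsim D_{N+1}$. Thus

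$$\log(1/\|x_k\|)=O(N)=O(k/\log k),$$

which is the upper bound in (4.10).

If $k$ is the first iteration of cycle $N$, then $N\le k\lesssim S_N$. For infinitely many $N$, we therefore have $k\lesssim N\log N\le N\log k$. Since $\|x_k\|\le\gamma_0^{N-1}$, the lower bound follows.

A restoration in a late cycle $N$ requires $D_N^2\gtrsim D_{N+1}^{1+\mu}$, by (2.1) and Lemma 4.3. By (4.8), this implies

$$z_N\le C\gamma_0^{N(1-\mu)/(1+\mu)},$$

with $C$ independent of $x_0$. These events have summable $\pi$-measures. Almost surely, only finitely many of them occur.

(ii) By Lemma 4.4(i), every interval of values of $u_0$ contains a subinterval on which, for some $N$, the radius $D_N$ is constant and $z_N$ varies continuously through all small positive values. Let $z_N\to0$ within this subinterval.

The escape in cycle $N$ then has $j(z_N)\to\infty$ steps and ends with $\theta_k\ge(qD_N/a)^2$. The next accepted step has radius $D_{N+1}\asymp z_ND_N\to0$. By (2.1), a restoration must occur before that step.

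Let $k$ be the iteration halfway through the approach phase of cycle $N+1$. Then

$$k\gtrsim1/z_N,\qquad\|x_k\|\gtrsim D_N,\qquad\min_{j\le k}\|x_j\|\gtrsim z_ND_N .$$

Since $D_N$ is fixed and $b_k\to0$, both inequalities in (4.5) hold at this $k$ when $z_N$ is small enough.

For each integer $k_1$, consider the starting points for which a restoration, and an index satisfying both inequalities, occur after iteration $k_1$. We have shown that they contain a dense open subset of $\mathcal U$. Intersecting these sets over $k_1$ completes the proof. □

If $c(x_0)\le0$, the same iterates are generated when the constraint in (4.1) is replaced by $v-u^2\ge0$. The linearized inequality is active at every exact step, and $c(x_k)\le0$ for all $k$. The examples therefore also apply to a convex program that satisfies Slater's condition and strict complementarity.

## 5. Conclusion and perspectives.

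For Algorithm 2.1 under AS1–AS4, the worst-case rate of the best iterate is exactly $o(1/k)$, and the last iterate has no guaranteed rate. With exact steps, linear convergence is guaranteed when the model curvature is at least a fixed fraction greater than one half of the true curvature. That fraction is also the familiar stability limit of the SQP iteration without globalization. Below it, the filter need not recover a linear rate, and in the setting of section 4.2 it fails to do so from almost every starting point in $\mathcal U$. The test (2.5) removes the difficulty locally.

Several questions remain. Theorem 4.6 relies on the radius rule (4.7). Theorem 4.2 shows that enlarging the radius does not improve the worst case, but we have not proved an almost-everywhere statement for rules that do so. The upper bounds assume convergence of the iterates, and they do not cover inequality constraints or $\psi<1$. We have also not treated the borderline value $h=\frac12$ or the global convergence of the safeguarded variant. Finally, it would be of practical interest to know whether limited-memory quasi-Newton matrices, which need not approach $W$, produce the same behavior.
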